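# LYAPUNOV THEOREMS ON COPOSITIVE AND COMPLETELY POSITIVE CONES WITHOUT THE Z-PROPERTY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mathcal C\subseteq\mathbb R^n$ be a closed convex cone with nonempty interior. Gowda proved that, for a matrix $A$ with the **Z**-property on $\mathcal C$, positive stability is equivalent to a strict Lyapunov inequality in the copositive cone of $\mathcal C$, and also to one in its completely positive cone. His theorem applies to all shifts $A-\mu I$. Here the **Z**-property is removed. The copositive equivalence holds for all shifts if and only if the map $X\mapsto AX+XA^T$ has a completely positive eigenvector for the eigenvalue $2\min\operatorname{Re}\sigma(A)$. The same condition characterizes the two equivalences together, provided that every $A$-invariant subspace meeting $\mathcal C\setminus\{0\}$ meets the interior of $\mathcal C$. For each cone, almost every $A$ has this property. For arbitrary $A$, the existence of a copositive quadratic Lyapunov function depends only on the restriction of $A$ and $\mathcal C$ to the subspace of states with bounded past. If the minimal polynomial of $A$ on that subspace has degree at most two, a linear condition decides existence. For degree three, even on the nonnegative orthant, the problem is polynomial-time equivalent to general strict copositive feasibility and is coNP-hard.

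**Key words.** Copositive and completely positive cones, Lyapunov and Stein transformations, **Z**-transformation, Copositive Lyapunov function, Computational complexity.

**AMS subject classifications.** 15B48, 34D20, 90C25, 68Q17.

## 1. Introduction

Let $\mathcal C$ be a closed convex cone in $\mathbb R^n$ with dual cone $\mathcal C^*$. A matrix $A\in\mathbb R^{n\times n}$ has the **Z**-property on $\mathcal C$, written $A\in\mathbf Z(\mathcal C)$, if $y^TAx\le0$ for all orthogonal $x\in\mathcal C$ and $y\in\mathcal C^*$. The trajectories of $\dot x+Ax=0$ then cannot leave $\mathcal C$. In the space $\mathcal S^n$ of real symmetric matrices, the *copositive* and *completely positive* cones of $\mathcal C$ are
$$\mathcal E=\{P: x^TPx\ge0\ \text{ for all }x\in\mathcal C\},\qquad \mathcal K=\Big\{\sum_i u_iu_i^T:\ u_i\in\mathcal C\Big\}.$$
With $L_A(X)=AX+XA^T$, and with $^\circ$ denoting the interior, consider the following statements.

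- **(S)** $A$ is positive stable, that is, $\tau=\tau(A):=\min\operatorname{Re}\sigma(A)>0$.
- **(CP)** Some $D\in\mathcal K^\circ$ satisfies $L_A(D)\in\mathcal K^\circ$.
- **(COP)** Some $D\in\mathcal E^\circ$ satisfies $L_{A^T}(D)\in\mathcal E^\circ$.

For $\mathcal C=\mathbb R^n$, their equivalence is Lyapunov's theorem. Moldovan and Gowda [9] treated **Z**-matrices on $\mathbb R^n_+$. Gowda [8, Theorem 3.8] unified these results: the three statements are equivalent whenever $\mathcal C$ is *solid* (has nonempty interior) and $A\in\mathbf Z(\mathcal C)$. Later work on structured solutions of Lyapunov inequalities [6, 16] keeps the invariance of the cone. Perron–Frobenius theorems and Lyapunov functions are also known under eventual invariance [7, 12, 14].

The problem of characterizing (COP) without invariance was posed by Çamlıbel and Schumacher [4]. Bundfuss and Dür [1] gave conditions in terms of systems of linear inequalities, and Gowda presented his theorem as a partial answer to this question.

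Since the **Z**-property is shared by all *shifts* $A-\mu I$, $\mu\in\mathbb R$, Gowda's theorem says that both Lyapunov inequalities detect the exact value of $\tau$. We ask which matrices have this property. Theorem 3.3 shows, for every solid $\mathcal C$ and every $A$, that
$$\text{(S)}\Leftrightarrow\text{(COP) for all shifts}\quad\Longleftrightarrow\quad L_A(X)=2\tau X\ \text{ for some }0\ne X\in\mathcal K .$$
Statement (CP) can be added on the left unless an invariant subspace of $A$ *touches* $\mathcal C$, that is, contains a nonzero point of $\mathcal C$ but no interior point. For each cone, the exceptional matrices form a null set. The criterion can hold even when every nonzero trajectory leaves $\mathcal C$. We also show, with no restriction on invariant subspaces, that a single trajectory can replace the **Z**-property: it must start in $\mathcal C^\circ$, stay in $\mathcal C$, and have the largest exponential rate (Corollary 3.4). This contains Gowda's theorem.

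For an individual matrix, we show that (COP) is decided on the invariant subspace
$$U=U(A):=\Big\{x:\ \sup_{t\ge0}\|e^{tA}x\|<\infty\Big\}$$
(Theorem 3.1). Let $\nu(A)$ be the degree of the minimal polynomial of $A|_U$. A linear condition of Stern's type [15] characterizes (COP) on all closed convex cones exactly when $\nu(A)\le2$ (Theorem 4.1). For $\nu(A)=3$ and $\mathcal C=\mathbb R^n_+$, deciding (COP) is as hard as deciding whether an arbitrary rational subspace contains a strictly copositive matrix (Theorem 5.1). Testing a given matrix for copositivity is known to be hard [11], whereas this result concerns the existence of $D$.

Section 2 collects the tools, and Section 3 contains the extension of Gowda's theorem. Stern's condition is studied in Section 4 and complexity in Section 5. Section 6 treats Stein transformations.

## 2. Preliminaries

We use $\langle X,Y\rangle=\operatorname{tr}(XY)$ on $\mathcal S^n$, so that $L_A^*=L_{A^T}$. We write $X\succeq0$ if $X$ is positive semidefinite. The complexification of $U(A)$ is spanned by the generalized eigenvectors of $A$ with $\operatorname{Re}\lambda<0$ and the eigenvectors with $\operatorname{Re}\lambda=0$.

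The following facts are standard; see [8, Section 2]. The cones $\mathcal K$ and $\mathcal E$ are closed and dual to each other, and the positive semidefinite cone lies between them. If $\mathcal C$ is solid, so is $\mathcal K$. The set $\mathcal E^\circ$ consists of the strictly copositive matrices, whose quadratic forms are positive on $\mathcal C\setminus\{0\}$. The range of $\sum u_iu_i^T$ is the span of the $u_i$. Finally,
$$P\in\mathcal E,\quad u\in\mathcal C,\quad u^TPu=0\quad\Longrightarrow\quad Pu\in\mathcal C^*. \tag{2.1}$$
If $u\in\mathcal C^\circ$ in (2.1), then $u$ is a local minimizer of the form, and so $P\succeq0$.

The next result is a classical theorem of the alternative; see [3, 9] for such theorems and their use with Lyapunov inequalities.

**Proposition 2.1.** *Let $K$ be a solid closed convex cone in a Euclidean space, and let $L$ be linear on that space. Exactly one of the following holds:*

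1. *Some $d\in K^\circ$ satisfies $L(d)\in K^\circ$.*
2. *Some $0\ne y\in K^*$ satisfies $-L^*(y)\in K^*$.*

*Proof.* Both together would give $0<\langle L(d),y\rangle=\langle d,L^*(y)\rangle\le0$. If the first fails, the graph of $L$ misses $K^\circ\times K^\circ$. By separation, some nonzero $(z,y)\in K^*\times K^*$ is orthogonal to the graph. Then $z=-L^*(y)$, and hence $y\ne0$. ∎

Thus (COP) fails if and only if there is a nonzero $X\in\mathcal K$ with $-L_A(X)\in\mathcal K$. We call such an $X$ an *obstruction* for $A$.

The following belongs to the semidefinite inertia theory of Carlson and Schneider [5].

**Proposition 2.2.** *Suppose $X\succeq0$ and $Y=L_B(X)\succeq0$, and let $W=\operatorname{ran}X$.*

*(i) $BW\subseteq W$ and $\operatorname{ran}Y\subseteq W$.*

*(ii) $W\subseteq U(-B)$.*

*(iii) If no eigenvalue of $B|_W$ has positive real part, then $Y=0$.*

*Proof.* If $Xw=0$, then $w^TYw=0$, so $0=Yw=XB^Tw$. Thus $\ker X$ is $B^T$-invariant and lies in $\ker Y$, which gives (i).

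Restrict $B$, $X$, $Y$ to $W$, where $X$ is positive definite, and put $T=X^{-1/2}BX^{1/2}$. Then $T+T^T=X^{-1/2}YX^{-1/2}\succeq0$. Hence $\|e^{-tT}\|\le1$ for $t\ge0$, which gives (ii). In (iii), $\operatorname{tr}(T+T^T)\le0$ forces $T+T^T=0$. ∎

**Proposition 2.3.** *For each solid $\mathcal C$, the matrices having an invariant subspace that touches $\mathcal C$ form a Lebesgue null set.*

*Proof.* Fix $1\le k<n$ and $d\in\mathcal C^\circ$. For $1\le i\le k$ and $\epsilon=\pm1$, let $\mathcal T_{i,\epsilon}$ consist of those $F\in\mathbb R^{n\times k}$ such that $\operatorname{ran}F$ misses $\mathcal C^\circ$ and $Fa\in\mathcal C$ for some $a$ with $a_i=\epsilon$. This set is $\sigma$-compact. For such $F$ and $a$, and for $t>0$,
$$(F+\epsilon t\,de_i^T)a=Fa+td\in\mathcal C^\circ .$$
So each line parallel to $de_i^T$ meets $\mathcal T_{i,\epsilon}$ at most once, and $\mathcal T_{i,\epsilon}$ is null by Fubini's theorem.

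Every $F$ whose range touches $\mathcal C$ lies in some $\mathcal T_{i,\epsilon}$. Therefore the touching $k$-dimensional subspaces form a null set in the Grassmannian. The pairs $(W,A)$ with $\dim W=k$ and $AW\subseteq W$ form a vector bundle over the Grassmannian, of total dimension $n^2$. The pairs with $W$ touching $\mathcal C$ are null in this bundle. The smooth map $(W,A)\mapsto A$, between manifolds of equal dimension, takes them to a null set. ∎

## 3. Lyapunov transformations without the Z-property

We first treat (COP) and (CP) separately.

**Theorem 3.1.** *For any closed convex cone $\mathcal C$ and any $A$, (COP) holds if and only if there is a symmetric bilinear form $\beta$ on $U(A)$ such that*
$$\beta(x,x)>0\quad\text{and}\quad\beta(x,Ax)>0\qquad\text{for all }0\ne x\in\mathcal C\cap U(A).$$

*Proof.* For necessity, take $\beta(x,y)=x^TDy$. For sufficiency, extend $\beta$ to a matrix $D\in\mathcal S^n$ and suppose that $X$ is an obstruction. Write $X=\sum u_iu_i^T$ and $Y=-L_A(X)=\sum y_jy_j^T$ with $u_i,y_j\in\mathcal C$. By Proposition 2.2 with $B=-A$, all these vectors lie in $U$. Hence
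$$0=\langle D,L_A(X)+Y\rangle=2\sum\beta(u_i,Au_i)+\sum\beta(y_j,y_j)>0,$$
a contradiction. ∎

For (CP), a solution on the boundary of $\mathcal K$, even one of rank one, may be enough.

**Theorem 3.2.** *For any solid $\mathcal C$ and any $A$, (CP) holds if and only if $A$ is positive stable and there exist $X\in\mathcal K$ and $\delta>0$ such that*
$$L_A(X)-\delta X\in\mathcal K\quad\text{and}\quad\operatorname{ran}X\cap\mathcal C^\circ\ne\emptyset. \tag{3.1}$$

*Proof.* The elements of $\mathcal K^\circ$ are positive definite. So (CP) gives (S) by Lyapunov's theorem, and it gives (3.1) with $X=D$ and $\delta$ small.

Conversely, assume (S) and (3.1). Put $Y=L_A(X)-\delta X$ and $W=\operatorname{ran}X$. Let $P\in\mathcal E$ satisfy $Q:=-L_{A^T}(P)\in\mathcal E$. By Proposition 2.1, it suffices to prove that $P=0$.

We have
$$\langle Q,X\rangle+\langle P,Y\rangle+\delta\langle P,X\rangle=0.$$
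All three terms are nonnegative, so all vanish. Write $X=\sum u_iu_i^T$ with $u_i\in\mathcal C$. As in the proof of [8, Theorem 3.3], we obtain $u_i^TPu_i=u_i^TQu_i=0$, and then $Pu_i,Qu_i\in\mathcal C^*$ by (2.1). Consequently,
$$\operatorname{tr}(PXQX)=\sum_{i,j}(u_j^TPu_i)(u_i^TQu_j)\ge0. \tag{3.2}$$
On the other hand, substituting $Q=-A^TP-PA$ and permuting cyclically gives
$$\operatorname{tr}(PXQX)=-\langle PXP,L_A(X)\rangle=-\langle PXP,Y\rangle-\delta\|X^{1/2}PX^{1/2}\|_F^2 .$$
Both $PXP$ and $Y$ are positive semidefinite. Therefore $X^{1/2}PX^{1/2}=0$, that is, $w^TPw'=0$ for all $w,w'\in W$.

Choose $w\in W\cap\mathcal C^\circ$. Since $Aw\in W$ by Proposition 2.2(i), we have $w^TPw=0$ and $w^TQw=-2w^TPAw=0$. These are interior zeros of copositive forms, so $P\succeq0$ and $Q\succeq0$. By (S), there is $D_0\succeq0$ with $L_A(D_0)=I$. Then $\operatorname{tr}P=-\langle Q,D_0\rangle\le0$, and so $P=0$. ∎

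We can now state the main result.

**Theorem 3.3.** *Let $\mathcal C$ be a solid closed convex cone and let $A\in\mathbb R^{n\times n}$. Consider the following statements:*

*(a) For each shift of $A$, (S), (CP) and (COP) are equivalent.*

*(b) For each shift of $A$, (S) and (COP) are equivalent.*

*(c) There is a nonzero $X\in\mathcal K$ with $L_A(X)=2\tau X$.*

*Then (a) $\Rightarrow$ (b) $\Leftrightarrow$ (c). Moreover, (a) holds if some $X$ as in (c) has a range that meets $\mathcal C^\circ$. In particular, (a), (b) and (c) are equivalent whenever no invariant subspace of $A$ touches $\mathcal C$, and hence for almost every $A$.*

*Proof.* Clearly (a) implies (b). Lyapunov's theorem gives (S) $\Rightarrow$ (COP) for every matrix. So (b) says that $A-\mu I$ has an obstruction for every $\mu\ge\tau$.

If (c) holds, then $-L_{A-\mu I}(X)=2(\mu-\tau)X\in\mathcal K$ for these $\mu$, and (b) follows. If (b) holds, let $X$ be an obstruction for $A-\tau I$. No eigenvalue of $B=\tau I-A$ has positive real part, so $L_B(X)=0$ by Proposition 2.2(iii). This is (c).

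Suppose that $X$ is as in (c) and that its range meets $\mathcal C^\circ$. For $\mu<\tau$, Theorem 3.2 with $\delta=2(\tau-\mu)$ gives (CP) for $A-\mu I$. Since (CP) always implies (S), and (b) holds, we obtain (a).

Finally, the range of any $X$ as in (c) contains a nonzero vector of $\mathcal C$ and is $A$-invariant by Proposition 2.2(i). If it does not touch $\mathcal C$, it meets $\mathcal C^\circ$. Proposition 2.3 completes the proof. ∎

The next result allows touching subspaces.

**Corollary 3.4.** *Suppose that some solution of $\dot x+Ax=0$ has $x(0)\in\mathcal C^\circ$ and $x(t)\in\mathcal C$ for all $t\ge0$.*

*(i) For each shift of $A$, (S) and (CP) are equivalent.*

*(ii) If $\limsup_{t\to\infty}t^{-1}\log\|x(t)\|=-\tau$, they are also equivalent to (COP).*

*(iii) If $A^Tv=\tau v$ for some $0\ne v\in\mathcal C^*$, then (S) holds if and only if $Ad\in\mathcal C^\circ$ for some $d\in\mathcal C^\circ$.*

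*Proof.* A shift multiplies $x(t)$ by $e^{\mu t}$ and preserves the hypotheses, so it suffices to consider $A$ itself.

(i) Assume (S) and put $X=\int_0^\infty e^{\tau t}x(t)x(t)^T\,dt\in\mathcal K$. Integrating the derivative of the integrand gives $L_A(X)=\tau X+x(0)x(0)^T$. By Proposition 2.2(i), $x(0)\in\operatorname{ran}X$. Now apply Theorem 3.2.

(ii) If $D$ is as in (COP), compactness gives $\varepsilon>0$ with $x^TDx\ge\varepsilon\|x\|^2$ and $x^TL_{A^T}(D)x\ge\varepsilon x^TDx$ on $\mathcal C$. So $x(t)$ decays exponentially, and $\tau>0$.

(iii) Under (S), the vector $d=\int_0^\infty x(t)\,dt$ lies in $\mathcal C^\circ$ and $Ad=x(0)$. Conversely, $\tau=v^TAd/v^Td>0$. ∎

**Remark 3.5.** (i) Suppose that every trajectory starting in the solid cone $\mathcal C$ lies in $\mathcal C$ from some time on. Take a basis of $\mathbb R^n$ in $\mathcal C$ and move it forward by a common large time. The resulting vectors generate a solid cone whose trajectories all stay in $\mathcal C$. The states with exponential rate below $-\tau$ form a proper subspace, so Corollary 3.4(i) and (ii) apply. If $\mathcal C$ is also pointed, the vector $v$ in (iii) exists by [7, Theorem 4.1(c)].

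(ii) This includes every $A\in\mathbf Z(\mathcal C)$. For pointed cones, invariance is proved in [13]. In general, let $p$ be the projection of $x(t)$ onto $\mathcal C$, and let $y=p-x(t)$. Then $y\in\mathcal C^*$ and $y\perp p$, so
$$\tfrac{d}{dt}\tfrac12\|y\|^2=y^TAp-y^TAy\le\|A\|\,\|y\|^2 .$$
Gronwall's inequality gives invariance. Thus Corollary 3.4 recovers every equivalence in [8, Theorem 3.8] that uses the **Z**-property.

**Example 3.6.** Let $\mathcal C=\mathbb R^n_+$. If $A$ has a strictly positive eigenvector $u$ for $\tau$, then $X=uu^T$ gives Theorem 3.3(a), whatever the signs of the entries of $A$. If $A=\tau I+S$ with $S$ skew-symmetric, then $X=I$ gives the same conclusion. In the latter case, with $n=2$ and $S\ne0$, every nonzero trajectory is outside $\mathcal C$ at arbitrarily large times.

The restriction on touching subspaces in Theorem 3.3 cannot be dropped.

**Example 3.7.** Let $\mathcal C=\mathbb R^3_+$ and
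$$A=\begin{bmatrix}1&0&0\\0&-1&-1\\0&7&4\end{bmatrix}.$$
The eigenvalues are $1$ and $(3\pm i\sqrt3)/2$. So (S) holds, and $X=e_1e_1^T$ satisfies Theorem 3.3(c). But $L_A(D)_{22}=-2(D_{22}+D_{23})\le0$ for every $D\in\mathcal K$, so (CP) fails.

## 4. Stern's condition

For a pointed cone and $A\in\mathbf Z(\mathcal C)$, Stern [15] characterized asymptotic stability in $\mathcal C$ by the absence of a nonzero $x\in\mathcal C$ with $-Ax\in\mathcal C$. We impose his condition only on $U$:
$$[\,x\in\mathcal C\cap U(A),\ -Ax\in\mathcal C\,]\ \Longrightarrow\ x=0. \tag{4.1}$$
For a polyhedral cone, this is a statement about a finite system of linear inequalities.

**Theorem 4.1.** *Let $A\in\mathbb R^{n\times n}$.*

*(i) On every closed convex cone, (4.1) implies (COP).*

*(ii) If $\nu(A)\le2$, then (4.1) and (COP) are equivalent on every closed convex cone.*

*(iii) If $\nu(A)\ge3$, there is a solid simplicial cone on which (COP) holds and (4.1) fails.*

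*Proof.* Put $B=-A$.

(i) Assume (4.1), and suppose that $X$ is an obstruction. Let $Y=L_B(X)$. By Proposition 2.2, $W=\operatorname{ran}X$ is a nonzero invariant subspace of $U$. Restrict $B$, $X$, $Y$ to $W$, and take interiors, duals and transposes in $W$. The cone $\mathcal C_1=\mathcal C\cap W$ contains the vectors $u_i$ of a representation $X=\sum u_iu_i^T$. So it is solid in $W$, and $X\mathcal C_1^*\subseteq\mathcal C_1$.

By (4.1), the open set $\{x: x,Bx\in\mathcal C_1^\circ\}$ contains no nonzero vector, so it is empty. Proposition 2.1 gives $0\ne w\in\mathcal C_1^*$ with $v=-B^Tw\in\mathcal C_1^*$. Now $w^TYw=-2w^TXv\le0$ and $Y\succeq0$. Hence $0=Yw=BXw-Xv$. The nonzero vector $x=Xw$ thus has $x,Bx\in\mathcal C_1$, contrary to (4.1).

(ii) Suppose that $0\ne x\in\mathcal C\cap U$ and $y=Bx\in\mathcal C$. If $y=0$, then $xx^T$ is an obstruction, so assume $y\ne0$. The eigenvalues of $B|_U$ have nonnegative real parts. Hence $B^2=\alpha B-\beta I$ on $U$ for some $\alpha,\beta\ge0$. (If $\nu(A)=1$, square the minimal polynomial.) Thus $By=\alpha y-\beta x$, and
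$$L_B(\beta xx^T+yy^T)=2\alpha\,yy^T\in\mathcal K .$$
So $\beta xx^T+yy^T$ is an obstruction, and (COP) fails.

(iii) Choose $x\in U$ with $x,Bx,B^2x$ linearly independent. The plane spanned by $x$ and $Bx$ is not invariant and contains no eigenvector. By Proposition 2.2(i), there is no obstruction on the cone generated by $x$ and $Bx$. So, for some $D$, the forms of $D$ and $L_{A^T}(D)$ are positive on the segment $[x,Bx]$, and therefore on a convex neighborhood of it.

Complete $x,Bx$ to a basis by $z_3,\dots,z_n$. For small $\varepsilon>0$, the cone generated by $x$, $Bx$ and the vectors $x+\varepsilon z_i$ satisfies (COP) with this $D$. It violates (4.1). ∎

**Corollary 4.2.** *Let $\mathcal C$ be solid. Suppose that $A$ has at most two distinct eigenvalues with real part $\tau$, and let $V$ be spanned by the real and imaginary parts of the corresponding eigenvectors. Then Theorem 3.3(c) holds if and only if*
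$$\tau x-Ax\in\mathcal C\quad\text{for some }0\ne x\in\mathcal C\cap V. \tag{4.2}$$
*For almost every $A$, the space $V$ is a line or a plane, and (4.2) is necessary and sufficient for Theorem 3.3(a).*

*Proof.* By the proof of Theorem 3.3, (c) says that (COP) fails for $A-\tau I$. Here $U(A-\tau I)=V$ and $\nu(A-\tau I)\le2$, so Theorem 4.1(ii) applies. Almost every matrix has simple eigenvalues, with equal real parts only within conjugate pairs. The last assertion therefore follows from Theorem 3.3. ∎

## 5. Lyapunov inequalities and copositive feasibility

*Strict copositive feasibility* is the following problem: given rational $M_1,\dots,M_r\in\mathcal S^m$, decide whether some linear combination of them is strictly copositive on $\mathbb R^m_+$. Let $\Delta$ be the standard simplex in $\mathbb R^m$. All random vectors below take finitely many values. By separation, the answer is negative if and only if there is a random vector $\xi\in\Delta$ such that
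$$Z=\mathbb E[\xi\xi^T]\quad\text{satisfies}\quad\langle M_i,Z\rangle=0\quad(1\le i\le r). \tag{5.1}$$

**Theorem 5.1.** *From rational $M_1,\dots,M_r\in\mathcal S^m$ one can construct, in polynomial time, a rational $n\times n$ matrix $A$ with*
$$(A^3+A)(A-I)=0,\qquad\tau(A)=0,\qquad\nu(A)=3,$$
*such that the following are equivalent for $\mathcal C=\mathbb R^n_+$:*

*(a) No linear combination of the $M_i$ is strictly copositive on $\mathbb R^m_+$.*

*(b) For each shift of $A$, (S), (CP) and (COP) are equivalent.*

*(c) (CP) holds for $A+\varepsilon I$ for every $\varepsilon>0$.*

*(d) (COP) fails for $A$.*

The proof uses a moment identity to confine a distribution to prescribed faces of a polytope, a device familiar from copositive reformulations such as Burer's [2]. Here all the identities must come from a single Lyapunov equation.

*Proof.* **Step 1. A rotation.** Consider vectors $\zeta=(a,b,c)$, where $a=(\rho,p)$ and $b=(y,q)$ lie in $\mathbb R\times\mathbb R^m$, and $c=(s,z)$ lies in $\mathbb R\times\mathbb R^r$. Define the skew-symmetric map
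$$A_0(a,b,c)=(-b,a,0).$$
Its minimal polynomial is $\lambda^3+\lambda$. Call a random vector $\zeta$ *balanced* if $L_{A_0}(\mathbb E[\zeta\zeta^T])=0$. Blockwise, this means
$$\mathbb E[aa^T]=\mathbb E[bb^T],\qquad\mathbb E[ab^T+ba^T]=0,\qquad\mathbb E[ac^T]=\mathbb E[bc^T]=0. \tag{5.2}$$

**Step 2. A polytope.** List the vectors $e_i+e_j\in\mathbb R^m$, $i\le j$, as $v_1,\dots,v_h$. Put $\phi_l=(v_l^TM_iv_l)_{i=1}^r$. Let $\theta_0=1$ and $\theta_j=(2j-1)/(8h)$ for $1\le j\le2h$. The numbers $\eta\theta_j$, with $\eta\in\{\pm1,\pm2\}$, are distinct, and they have modulus less than one exactly when $j\ne0$. Let $\Omega$ consist of these numbers and $0$.

Put $\chi(\pm1)=\pm1$ and $\chi(\pm2)=\mp1$. For $\omega\in\Omega$, define a set $F_\omega$ of triples $g=(p,q,z)$ by $F_0=\{0\}$ and
$$F_{\eta\theta_j}=\begin{cases}\{(\chi(\eta)\xi,\,0,\,0):\xi\in\Delta\},&j=0,\\ \{(\chi(\eta)v_l,\,0,\,\phi_l)\},&j=l,\ \ 1\le l\le h,\\ \{(0,\,\chi(\eta)v_l,\,-\phi_l)\},&j=h+l,\ \ 1\le l\le h.\end{cases}$$
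Let
$$\Gamma=\{\zeta:\ \rho=1,\ y\in\Omega,\ s=y^2-1,\ g\in F_y\}.$$
A point of $\Gamma$ with $y=\eta\theta_j$ is said to have *type* $j$.

Describe each point or simplex $F_\omega$ by its natural affine inequalities $f(g)\ge0$, writing equations as pairs of inequalities. Choose a positive integer $N$ such that $N(\omega-\omega')^2>|f(g')|$ whenever $f$ belongs to $F_\omega$, $\omega'\ne\omega$, and $g'\in F_{\omega'}$. It suffices to check vertices, so $N$ can be computed in polynomial time. Define $\Pi$ in the hyperplane $\rho=1$ by
$$\begin{aligned}&-2\le y\le2,\qquad s\le3,\\ &s+1\ge(\omega+\omega')y-\omega\omega'&&\text{for consecutive }\omega<\omega'\text{ in }\Omega,\\ &f(g)+N(s+1-2\omega y+\omega^2)\ge0&&\text{for }\omega\in\Omega\text{ and }f\text{ belonging to }F_\omega.\end{aligned}\tag{5.3}$$

The choice of $N$ gives $\Gamma\subseteq\Pi$. For $y\in[\omega,\omega']$, the second line reads $s+1-y^2\ge(y-\omega)(\omega'-y)$. When $y=\omega$ and $s=\omega^2-1$, the third line forces $g\in F_\omega$. Hence
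$$s+1-y^2\ge0\ \text{ on }\Pi,\quad\text{with equality exactly on }\Gamma. \tag{5.4}$$
The coordinates $y$ and $s$ are bounded on $\Pi$, and the inequalities belonging to $F_0$ then bound $g$. So $\Pi$ is a polytope.

On $\Gamma$, each inequality in (5.3) is tight for at most two values of $y$. Thus, if $\zeta\in\Gamma$ is random and $y$ takes at least three values, then $\mathbb E\zeta$ satisfies all of (5.3) strictly.

**Step 3. A balanced vector in $\Pi$ yields (5.1).** Let $\zeta\in\Pi$ be balanced. Since $\rho=1$, the equations (5.2) give $\mathbb Ey^2=1$, $\mathbb Es=0$ and $\mathbb Ez=0$. By (5.4), $\zeta\in\Gamma$ almost surely. Type $0$ has positive probability $\pi_0$, because $|y|<1$ at all other points of $\Gamma$.

Let $Z$ be the conditional mean of $pp^T$ given type $0$. It has the form $\mathbb E[\xi\xi^T]$ with $\xi\in\Delta$. If $\pi_j$ denotes the probability of type $j$, the equations $\mathbb E[pp^T]=\mathbb E[qq^T]$ and $\mathbb Ez=0$ become
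$$\pi_0Z=\sum_l(\pi_{h+l}-\pi_l)v_lv_l^T,\qquad\sum_l(\pi_{h+l}-\pi_l)\phi_l=0 .$$
Therefore $\langle M_i,Z\rangle=0$ for all $i$.

**Step 4. Condition (5.1) yields a balanced vector in $\Gamma$.** Given $\xi$ and $Z$ as in (5.1), write $Z=\sum\gamma_lv_lv_l^T$. The coefficient belonging to $e_i+e_j$, $i<j$, is $Z_{ij}$. The coefficient belonging to $2e_i$ is $\frac14(Z_{ii}-\sum_{j\ne i}Z_{ij})$. The entries of $Z$ are nonnegative and sum to one, so $\sum|\gamma_l|\le\frac34$. Also $\sum\gamma_l\phi_l=0$ by (5.1).

Put $w_0=1$, $w_l=\max(-\gamma_l,0)$, $w_{h+l}=\max(\gamma_l,0)$, and
$$w_*=\sum_{j=0}^{2h}w_j(2\theta_j^2-1)\ \ge\ 1-\sum|\gamma_l|\ >0.$$
With probabilities proportional to $w_j$ and $w_*$, respectively, choose type $j$ or the point of $\Gamma$ with $y=0$. Within each type, let $\eta$ equal each of $\pm1$ with probability $\frac13$ and each of $\pm2$ with probability $\frac16$. In type $0$, use the given $\xi$, independently of $\eta$. This defines a random $\zeta\in\Gamma$ for which $y$ takes at least four values.

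Writing $\chi=\chi(\eta)$, we have
$$\mathbb E\eta=\mathbb E\eta^3=\mathbb E\chi=\mathbb E[\chi\eta]=\mathbb E[\chi\eta^2]=0,\qquad\mathbb E\eta^2=2 .$$
Within each type, $z$ is constant, so each of
$$y,\quad ys,\quad yz,\quad p,\quad q,\quad yp,\quad yq,\quad sp,\quad sq,\quad pz^T,\quad qz^T$$
has mean zero. All of them vanish at the point with $y=0$, and $pq^T=0$ throughout $\Gamma$. The remaining equations in (5.2) are $\mathbb Ey^2=1$, $\mathbb Es=0$, $\mathbb Ez=0$ and $\mathbb E[pp^T]=\mathbb E[qq^T]$. The first two follow from the choice of $w_*$. The third follows from $\sum\gamma_l\phi_l=0$, and the fourth from $Z=\sum\gamma_lv_lv_l^T$. So $\zeta$ is balanced.

**Step 5. The matrix $A$.** Homogenize (5.3) with $\rho$, add $\rho\ge0$, and write the resulting $n$ inequalities as $G\zeta\ge0$. Since $\Pi$ is nonempty and bounded, they define the cone over $\Pi$, and $G$ is injective. By the end of Step 2, $\operatorname{ran}G$ contains a strictly positive vector. Put
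$$H=(G^TG)^{-1}G^T,\qquad A=GA_0H+I-GH .$$
These rational matrices are computable in polynomial time. We have $AG=GA_0$ and $HA=A_0H$, and $A$ is the identity on $\ker G^T$. This gives the stated polynomial identity, together with $\tau(A)=0$, $U(A)=\operatorname{ran}G$ and $\nu(A)=3$. Also,
$$L_A(GX_0G^T)=G\,L_{A_0}(X_0)\,G^T\quad\text{for every symmetric }X_0. \tag{5.5}$$

(a) $\Rightarrow$ (b). Take $\zeta$ from Step 4 and put $X=G\,\mathbb E[\zeta\zeta^T]\,G^T$. Then $0\ne X\in\mathcal K$, and $L_A(X)=0$ by (5.5). The range of $X$ contains the strictly positive vector $G\,\mathbb E\zeta$, so Theorem 3.3 applies.

(b) $\Rightarrow$ (c). This holds because $\tau(A)=0$.

(c) $\Rightarrow$ (d). Normalize the solutions of (CP) to have trace one, and take a limit point as $\varepsilon\downarrow0$. This gives $0\ne X\in\mathcal K$ with $Y=L_A(X)\in\mathcal K$. The matrix $R=H^TH$ is strictly copositive, since its kernel is orthogonal to a strictly positive vector. Moreover, $L_{A^T}(R)=H^T(A_0^T+A_0)H=0$. Thus $\langle R,Y\rangle=0$, so $Y=0$ and $X$ is an obstruction.

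(d) $\Rightarrow$ (a). Let $X=\sum u_iu_i^T$, with $u_i\ge0$, be an obstruction. By Proposition 2.2, all $u_i$ lie in $\operatorname{ran}G$, and $L_A(X)=0$. Hence $X$ is a positive multiple of $G\,\mathbb E[\zeta\zeta^T]\,G^T$ for some random $\zeta\in\Pi$. This $\zeta$ is balanced by (5.5), and Step 3 gives (a). ∎

**Corollary 5.2.** *For rational $A$ and $\mathcal C=\mathbb R^n_+$, deciding (COP) is polynomial-time many-one equivalent to strict copositive feasibility, and is coNP-hard. Deciding statement (a) of Theorem 3.3 is NP-hard. These assertions remain true when $A$ is restricted by $(A^3+A)(A-I)=0$ and $\nu(A)=3$.*

*Proof.* Theorem 5.1 gives one reduction. For the other, (COP) asks whether the subspace $\{D\oplus L_{A^T}(D):D\in\mathcal S^n\}$ contains a strictly copositive matrix.

Let a graph have adjacency matrix $B$ and independence number $\alpha$. The Motzkin–Straus theorem [10] gives $\min_{x\in\Delta}x^T(I+B)x=1/\alpha$. For an integer $k\ge2$, put $M_1=k(I+B)-\mathbf 1\mathbf 1^T$. Its diagonal is positive, so some multiple of $M_1$ is strictly copositive if and only if $M_1$ is, that is, if and only if $\alpha<k$. Deciding whether $\alpha\ge k$ is NP-complete. Now apply Theorem 5.1 with $r=1$. ∎

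## 6. Stein transformations

Let $S_A(X)=X-AXA^T$, and let $\varrho$ be the spectral radius of $A$. Write (S′) for $\varrho<1$. Define (CP′) and (COP′) by using $S_A$ and $S_{A^T}$ in place of $L_A$ and $L_{A^T}$. Gowda [8, Theorem 5.3] proved their equivalence when $A$ or $-A$ maps the solid cone $\mathcal C$ into itself. The arguments of Section 3 give criteria without that assumption.

**Theorem 6.1.** *Let $\mathcal C$ be solid and let $A\in\mathbb R^{n\times n}$.*

*(i) (CP′) holds if and only if $\varrho<1$ and there are $X\in\mathcal K$ and $\delta\in(0,1)$ such that $S_A(X)-\delta X\in\mathcal K$ and $\operatorname{ran}X$ meets $\mathcal C^\circ$.*

*(ii) Let $\varrho>0$. Then (S′) and (COP′) are equivalent for every $A/\mu$, $\mu>0$, if and only if $AXA^T=\varrho^2X$ for some $0\ne X\in\mathcal K$. If the range of such an $X$ meets $\mathcal C^\circ$, they are also equivalent to (CP′).*

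*Proof.* We use Stein's theorem: $\varrho<1$ if and only if $S_A(D)=Y$ has a positive definite solution for some, equivalently every, positive definite $Y$.

(i) Necessity follows as in Theorem 3.2. For sufficiency, let $P\in\mathcal E$ satisfy $Q=A^TPA-P\in\mathcal E$. With $Y=S_A(X)-\delta X$, the derivation of (3.2) is unchanged.

From $AXA^T\preceq(1-\delta)X$, the space $W=\operatorname{ran}X$ is $A$-invariant. On $W$, put $T=X^{-1/2}AX^{1/2}$ and $R=X^{1/2}PX^{1/2}$. Then $\|T\|^2\le1-\delta$, and
$$0\le\operatorname{tr}(PXQX)=\langle R,T^TRT-R\rangle\le-\delta\|R\|_F^2 .$$
So $R=0$, and the forms of $P$ and $Q$ vanish on $W$. As $W$ meets $\mathcal C^\circ$, both matrices are positive semidefinite. Taking $D_0\succeq0$ with $S_A(D_0)=I$ gives $\operatorname{tr}P=-\langle Q,D_0\rangle\le0$. Hence $P=0$, and Proposition 2.1 gives (CP′).

(ii) Statement (S′) always implies (COP′). By Proposition 2.1, (COP′) fails for $A/\mu$ exactly when $\mu^{-2}AXA^T-X\in\mathcal K$ for some $0\ne X\in\mathcal K$. An $X$ as in the statement has this property for all $\mu\le\varrho$.

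Conversely, scale $A$ so that $\varrho=1$, and take such an $X$ for $\mu=1$. Then $AXA^T\succeq X$. So $W=\operatorname{ran}X$ satisfies $W\subseteq AW$, and therefore $AW=W$. On $W$, the matrix $X$ is positive definite and $\det(AXA^T)\le\det X$. This forces $AXA^T=X$.

The last assertion follows from (i), applied to $A/\mu$ for $\mu>\varrho$ with $\delta=1-\varrho^2/\mu^2$. ∎

**A concluding remark.** When an invariant subspace touches $\mathcal C$, Theorem 3.2 still characterizes (CP), but we have no eigenvector criterion for it. Also, Theorem 5.1 concerns (CP) along a family of shifts, and the complexity of (CP) for a single matrix is not determined here.

## REFERENCES

[1] S. Bundfuss and M. Dür. Copositive Lyapunov functions for switched systems over cones. *Systems Control Lett.*, 58:342–345, 2009.

[2] S. Burer. On the copositive representation of binary and continuous nonconvex quadratic programs. *Math. Program.*, 120:479–495, 2009.

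[3] B. Cain, D. Hershkowitz, and H. Schneider. Theorems of the alternative for cones and Lyapunov regularity of matrices. *Czechoslovak Math. J.*, 47, 1997.

[4] M.K. Çamlıbel and J.M. Schumacher. Copositive Lyapunov functions. In V.D. Blondel and A. Megretski (editors), *Unsolved Problems in Mathematical Systems and Control Theory*, Princeton University Press, 2004.

[5] D. Carlson and H. Schneider. Inertia theorems for matrices: the semidefinite case. *J. Math. Anal. Appl.*, 6:430–446, 1963.

[6] O. Dalin, A. Ovseevich, and M. Margaliot. On special quadratic Lyapunov functions for linear dynamical systems with an invariant cone. arXiv:2309.11255, 2023.

[7] J. Glück and J. Hölz. Eventual cone invariance revisited. arXiv:2303.07809, 2023.

[8] M.S. Gowda. On copositive and completely positive cones, and Z-transformations. *Electron. J. Linear Algebra*, 23:198–211, 2012.

[9] M.M. Moldovan and M.S. Gowda. On common linear/quadratic Lyapunov functions for switched linear systems. In *Nonlinear Analysis and Variational Problems*, Springer Optim. Appl., 35:415–429, 2010.

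[10] T.S. Motzkin and E.G. Straus. Maxima for graphs and a new proof of a theorem of Turán. *Canad. J. Math.*, 17:533–540, 1965.

[11] K.G. Murty and S.N. Kabadi. Some NP-complete problems in quadratic and nonlinear programming. *Math. Program.*, 39:117–129, 1987.

[12] D. Noutsos and M.J. Tsatsomeros. Reachability and holdability of nonnegative states. *SIAM J. Matrix Anal. Appl.*, 30:700–712, 2008.

[13] H. Schneider and M. Vidyasagar. Cross-positive matrices. *SIAM J. Numer. Anal.*, 7:508–519, 1970.

[14] A. Sootla. Properties of eventually positive linear input-output systems. arXiv:1509.08392, 2015.

[15] R. Stern. A note on positively invariant cones. *Appl. Math. Optim.*, 9:67–72, 1982.

[16] E. Vladu. Stability and performance analysis on self-dual cones. arXiv:2411.12100, 2024.
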